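\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\RR{\mathbb{R}}
\def\SS{\mathbb{S}}
\def\ZZ{\mathbb{Z}}
\def\EE{\mathbb{E}}
\def\uh{\underline{h}}
\def\eps{\varepsilon}
\def\dist{\operatorname{dist}}

\title{Condition Numbers of Shallow Networks with Biases on Spheres:\\ The Sharp Worst-Case Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case exponent of the smallest eigenvalue of the mass and stiffness matrices of shallow ReLU$^k$ networks on $\SS^d$, $d\ge2$, with unit weights and biases in $[-\beta,\beta]$, $\beta\le\frac12$. Without biases, Liu, Mao and Xu showed that antipodal separation $\uh$ guarantees $\lambda_{\min}(M)\gtrsim\uh^{2k+1}$ for the mass matrix $M$. With biases, the best possible guarantee is $(\uh^2/(\beta+\uh))^{2k+1}$ up to factors $\uh^{\pm\eps}$, even for antipodally quasi-uniform parameters. The extremal example is an arithmetic grid, and the matching bound uses decoupling for the light cone. For $\beta=\frac12$, antipodally quasi-uniform sets of $n$ parameters satisfy $n^{1+\frac{2k+1}{d}}\lesssim\kappa(M)\lesssim n^{1+\frac{4k+2}{d+1}+\eps}$, and both exponents are sharp. Independent uniform parameters satisfy the same upper bound with probability tending to one.
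\end{abstract}

\section{Introduction}

Shallow neural networks with prescribed hidden parameters serve as trial spaces for regression and for differential equations. Only the outer coefficients are computed, so training is a linear problem. For the activation $\sigma_k(t)=\max(0,t)^k$, well distributed parameters already give optimal approximation rates in a range of Sobolev spaces \cite{LMXa}. The price is an ill-conditioned Gram matrix, and it matters which parameter sets keep this price low.

On the unit sphere $\SS^d\subset\RR^{d+1}$, the neuron with weight $\theta\in\SS^d$ and bias $b$ is
\[
\phi_z(x)=\sigma_k(\theta\cdot x-b),\qquad z=(\theta,b).
\]
Parameters $z_1,\dots,z_n$ define the \emph{mass} and \emph{stiffness} matrices
\begin{equation}
M=\Big(\int_{\SS^d}\phi_{z_i}\phi_{z_j}\,dx\Big)_{i,j=1}^n,\qquad
K_s=\Big(\int_{\SS^d}\nabla^s\phi_{z_i}\cdot\nabla^s\phi_{z_j}\,dx\Big)_{i,j=1}^n,
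\end{equation}
where $0\le s\le k$ and $K_0=M$. When all biases vanish, Liu, Mao and Xu \cite{LMX} proved
\begin{equation}\label{eq:old}
\lambda_{\min}(K_s)\gtrsim\uh^{2(k-s)+1},\qquad\text{and}\qquad
\kappa(K_s)\simeq n^{1+\frac{2(k-s)+1}{d}}\quad\text{if }h\simeq\uh .
\end{equation}
Here $h$ is the mesh size, $\uh$ is the antipodal separation distance, and $\kappa=\lambda_{\max}/\lambda_{\min}$. They contrast this guarantee with random sampling, and they ask for extensions to other manifolds. Y.~Liu, Mao and Xu \cite{YLMX} have since obtained the same condition number exponents for smoothly localized neurons on bounded domains of $\RR^d$. Related estimates are known in one dimension \cite{HSTX}, for localized activations \cite{BiDeng}, and for radial basis functions \cite{Sch}.

In \cite{LMX,YLMX}, parameters and inputs range over sets of the same dimension. With biases on $\SS^d$, the parameters have one dimension more. This is also the simplest case of a curved input manifold, since $\phi_z$ is a bias-free neuron evaluated on $\{(x,-1):x\in\SS^d\}$. Two neurons with distant parameters can now be singular along tangent spheres, and the diagonal dominance behind \eqref{eq:old} is lost.

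In this paper, we show how much of \eqref{eq:old} survives. For $d\ge2$ and biases in $[-\beta,\beta]$ with $\beta\le\frac12$, the worst case over parameter sets with separation of order $\uh$ is
\begin{equation}\label{eq:new}
\lambda_{\min}(K_s)=\uh^{\,o(1)}\Big(\frac{\uh^2}{\beta+\uh}\Big)^{2(k-s)+1},\qquad \uh\to0,
\end{equation}
and it occurs for antipodally quasi-uniform sets. For fixed $\beta>0$, the exponent of $\uh$ therefore doubles. The loss is arithmetic in origin: in any antipodally quasi-uniform set, moving each parameter by at most $\uh/4$ can restore the condition number in \eqref{eq:old}. Thus $h$ and $\uh$ no longer determine its order.

The example consists of spheres whose stereographic centers and radii lie in a lattice. Wolff \cite{W99} used such families to produce many tangencies. The lower bound uses his correspondence between tangencies and planks \cite{W00}, the high-low method \cite{GSW,G6}, and refined decoupling \cite{BD,GIOW}. The closest work here is that of Maldague and Ortiz \cite{MO} on well-spaced circles, and our Lemma~\ref{lem:rich} is a version of their argument for two sets and all dimensions. That estimate has exponent $\frac{2d}{d+1}$, whereas our eigenvalue bound needs an exponent of at least $2$. The main new step, Lemma~\ref{lem:thin}, raises it to $d$ for thin planks. Wave packets then convert the incidence bound into \eqref{eq:new}.

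Section~\ref{sec:prelim} fixes notation and collects tools. The main theorems are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:random} treats random parameters, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Throughout, $d\ge2$ and $0\le s\le k$ are integers, $\sigma_0=1_{(0,\infty)}$, and $0\le\beta\le\frac12$. Spheres carry their normalized surface measures, and $\|\cdot\|$ is the $\mathcal L^2$ norm. Implicit constants may depend on $d$, $k$, the small exponents $\eps,\eta$, and the quasi-uniformity constant where one is assumed. They never depend on $n$ or $\beta$. A \emph{dyadic} number is an integer power of $2$.

\subsection{Parameter sets and Gram matrices}

Let $Z_\beta=\SS^d\times[-\beta,\beta]$. For $z=(\theta,b)$ and $z'$ in $Z_\beta$, put
\[
\ell_z(x)=\theta\cdot x-b,\qquad S_z=\{x\in\SS^d:\ell_z(x)=0\},\qquad D(z,z')=\min\{|z-z'|,|z+z'|\}.
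\]

\begin{definition}
The mesh size and antipodal separation distance of $\{z_j\}_{j=1}^n\subset Z_\beta$, $n\ge2$, are
\[
h=\max_{z\in Z_\beta}\min_j|z-z_j|,\qquad \uh=\min_{i\ne j}D(z_i,z_j).
\]
The set is antipodally quasi-uniform if $h\lesssim\uh$.
\end{definition}

For $\beta=0$ this is the definition in \cite{LMX}. Since $Z_\beta$ is connected, $\uh\le2h$ always holds.

As in \cite{LMX}, $\nabla$ is the gradient of $\RR^{d+1}$. If $\theta^\iota$ runs over the entries of the tensor $\theta^{\otimes s}$, then
\begin{equation}\label{eq:Ks}
a^\top K_sa=\Big(\frac{k!}{(k-s)!}\Big)^2\sum_\iota\Big\|\sum_ja_j\theta_j^\iota\,\sigma_{k-s}(\ell_{z_j})\Big\|^2 .
\end{equation}
Because $\sum_\iota(\theta^\iota)^2=1$, $\lambda_{\min}(K_s)$ is at least the smallest eigenvalue of the mass matrix of order $k-s$. It is therefore enough to prove lower bounds for $M$, for every $k\ge0$.

\subsection{Spherical harmonics and stereographic coordinates}

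Let $\phi_z^R$ be the component of $\phi_z$ in the spherical harmonics of degree greater than $R$.

\begin{lemma}\label{lem:tail}
For all large $R$, all $z=(\theta,b)\in Z_{1/2}$ and all $g\in\mathcal L^2(\SS^d)$,
\[
\|\phi_z^R\|^2\simeq R^{-(2k+1)},\qquad \int_{\SS^d}\langle\phi^R_{(\theta,b)},g\rangle^2d\theta\lesssim R^{-(d+2k+1)}\|g\|^2 .
\]
\end{lemma}

\begin{proof}
Write $\phi_z(x)=\sum_mc_m(b)p_m(\theta\cdot x)$, where $p_m$ is the reproducing kernel of the harmonics of degree $m$, so that $p_m(1)\simeq m^{d-1}$. Let $\nu=k+\frac d2$. The Funk--Hecke and Rodrigues formulas give, for $m>k$,
\[
c_m(b)=C_m(1-b^2)^\nu P^{(\nu,\nu)}_{m-k-1}(b),\qquad C_m\simeq m^{-\nu}.
\]
By \cite[Theorem 8.21.8]{Sz}, uniformly for $\varphi\in[\frac\pi3,\frac{2\pi}3]$,
\[
P_j^{(\nu,\nu)}(\cos\varphi)=j^{-1/2}C(\varphi)\cos\big((j+\nu+\tfrac12)\varphi-\tfrac\pi4(2\nu+1)\big)+O(j^{-3/2}),\qquad C(\varphi)\simeq1 .
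\]
Two consecutive cosines cannot both be small. Hence $c_m(b)^2+c_{m+1}(b)^2\simeq m^{-(d+2k+1)}$ for large $m$. The two quantities in the lemma equal $\sum_{m>R}c_m(b)^2p_m(1)$ and $\sum_{m>R}c_m(b)^2\|g_m\|^2$, where $g_m$ is the degree $m$ component of $g$.
\end{proof}

\begin{lemma}\label{lem:easy}
Every $\{z_j\}_{j=1}^n\subset Z_{1/2}$ satisfies $\lambda_{\max}(K_s)\simeq n$ and $\lambda_{\min}(K_s)\lesssim n^{-\frac{2(k-s)+1}d}$.
\end{lemma}

\begin{proof}
The trace is $O(n)$. The map $z\mapsto\nabla^s\phi_z\in\mathcal L^2$ is continuous and nowhere zero on a compact set. By pigeonholing, some principal submatrix of size $\gtrsim n$ has all entries $\gtrsim1$. This gives $\lambda_{\max}\simeq n$.

For large $n$, choose $R\simeq n^{1/d}$ so that the harmonics of degree at most $R$ contribute a matrix of rank at most $n/2$ to $K_s$. The remainder is positive semidefinite, with trace $\lesssim nR^{-2(k-s)-1}$ by Lemma~\ref{lem:tail}. Restricting to the kernel of the first matrix proves the second claim.
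\end{proof}

Fix a pole $o\in\SS^d$, rotate it to the last coordinate vector, and write $\theta=(\bar\theta,\theta_{d+1})$. The inverse stereographic projection is $\Pi(\zeta)=(2\zeta,|\zeta|^2-1)/(1+|\zeta|^2)$, $\zeta\in\RR^d$. If $\ell_z(o)\ne0$, a direct computation gives
\begin{equation}\label{eq:stereo}
\ell_z(\Pi(\zeta))=\ell_z(o)\,\frac{|\zeta-c|^2-r^2}{1+|\zeta|^2},\qquad c=-\frac{\bar\theta}{\ell_z(o)},\quad r=\frac{\sqrt{1-b^2}}{|\ell_z(o)|}.
\end{equation}
Conversely, $(\bar\theta,\theta_{d+1},b)$ is a multiple of $(-2c,\ r^2-|c|^2+1,\ r^2-|c|^2-1)$. So $\pm z$ and $(c,r)$ are smooth functions of each other. For each fixed $c_0>0$, it follows that
\begin{equation}\label{eq:bilip}
|c|\lesssim1,\quad r\simeq1,\quad |(c,r)-(c',r')|\simeq D(z,z')\qquad\text{if }|\ell_z(o)|,|\ell_{z'}(o)|\ge c_0 .
\end{equation}

\subsection{Auxiliary estimates and tools}

We use the exponents
\[
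p=\frac{2(d+1)}{d-1},\qquad q=1+\frac p2=\frac{2d}{d-1},\qquad q'=\frac{2d}{d+1}.
\]
Let $I=[-1,1]^{d-1}$. For dyadic $t\le1$, let $\mathcal T_t$ be the partition of $I$ into cubes $\tau=\omega_\tau+tI$. To each cube attach the sector
\[
\Xi(\tau)=\Big\{\lambda\big(1,\omega,\tfrac12|\omega|^2+e\big):\ \tfrac12\le|\lambda|\le2,\ \omega\in\omega_\tau+2dtI,\ |e|\le2dt^2\Big\}\subset\RR^{d+1}.
\]
These sectors are nested when the cubes are.

\begin{theorem}[{\cite[Theorem 1.2]{BD}}]\label{thm:BD}
If $f_\tau\in\mathcal L^p(\RR^{d+1})$ has Fourier support within distance $t^2/4$ of $\Xi(\tau)$ for each $\tau\in\mathcal T_t$, then
$\|\sum_\tau f_\tau\|_p\lesssim t^{-\eps}(\sum_\tau\|f_\tau\|_p^2)^{1/2}$ for every $\eps>0$.
\end{theorem}

This is decoupling for the cone in null coordinates. Using both halves of the cone and boundedly overlapping sectors affects only the constant.

\begin{theorem}[{\cite[Theorem 1.4]{MSS}}]\label{thm:MSS}
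Let $v_1,\dots,v_m$ be independent, finitely supported random vectors with $\|\sum_i\EE\,v_i\otimes v_i\|_2\le\alpha_1$ and $\EE|v_i|^2\le\alpha_2$. Then $\|\sum_iv_i\otimes v_i\|_2\le(\sqrt{\alpha_1}+\sqrt{\alpha_2})^2$ with positive probability.
\end{theorem}

In \cite{MSS} the expectations sum to the identity. The form above follows by scaling and adding small deterministic vectors.

\section{Main Results}\label{sec:main}

We first identify what the separation distance guarantees.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $0\le s\le k$, $0\le\beta\le\frac12$ and $\eps>0$.
\begin{enumerate}
\item[(1)] Every $\{z_j\}_{j=1}^n\subset Z_\beta$ with $\uh>0$ satisfies
\begin{equation}
\lambda_{\min}(K_s)\gtrsim\uh^{\eps}\Big(\frac{\uh^2}{\beta+\uh}\Big)^{2(k-s)+1}.
\end{equation}
\item[(2)] For every integer $N\ge1$ there is a subset of $Z_\beta$ with $h\simeq\uh\simeq N^{-1}$, independent of $k$, $s$ and $\eps$, for which
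\begin{equation}\label{eq:example}
\lambda_{\min}(K_s)\lesssim\uh^{-\eps}\Big(\frac{\uh^2}{\beta+\uh}\Big)^{2(k-s)+1}.
\end{equation}
\end{enumerate}
The constants depend only on $d$, $k$ and $\eps$.
\end{theorem}

\begin{remark}
The first bound in \eqref{eq:old} thus fails by a power of $\uh$ as soon as $\beta\ge\uh^{1-c}$ for a fixed $c>0$.

The hypothesis $d\ge2$ is necessary. On $\SS^1$, take all neurons whose active arcs have endpoints in $\frac{2\pi}N\ZZ$ and length in $[\frac{2\pi}3,\frac{5\pi}6]$. There are $\simeq N^2$ of them, and $\uh\simeq N^{-1}$. They lie in a space of piecewise trigonometric polynomials of dimension $(2k+1)N$, so $M$ is singular for large $N$.
\end{remark}

By Lemma~\ref{lem:easy}, no parameter set improves on the order of the condition number in \eqref{eq:old}. That order is attained close to every antipodally quasi-uniform set.

\begin{theorem}\label{thm:repair}
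Let $d,k,s,\beta$ be as in Theorem~\ref{thm:main}, and let $\{z_j\}_{j=1}^n\subset Z_\beta$ be antipodally quasi-uniform. There are $\tilde z_j\in Z_\beta$ with $|\tilde z_j-z_j|\le\uh/4$ whose matrix $\widetilde K_s$ satisfies
\[
\kappa(\widetilde K_s)\simeq n^{1+\frac{2(k-s)+1}d}.
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $d\ge2$, $0\le s\le k$ and $\eps>0$. Every antipodally quasi-uniform subset of $Z_{1/2}$ satisfies
\begin{equation}\label{eq:range}
n^{1+\frac{2(k-s)+1}d}\lesssim\kappa(K_s)\lesssim n^{1+\frac{4(k-s)+2}{d+1}+\eps}.
\end{equation}
Within this class, the lower bound is attained, and the upper bound fails for every $\eps<0$.
\end{corollary}

\begin{proof}
Here $n\simeq\uh^{-(d+1)}$. Combine Lemma~\ref{lem:easy} with Theorems~\ref{thm:main} and~\ref{thm:repair}, noting that the perturbed set is again antipodally quasi-uniform.
\end{proof}

For the ReLU mass matrix on $\SS^2$, for instance, the range is $n^{5/2}$ to $n^{3+o(1)}$.

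\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Estimating the smallest eigenvalue of a resonant grid}

We place centers and radii on a grid and give the coefficients signs that alternate with the radius. After scaling, the centers select frequencies near $\ZZ^d$, while the radii select frequencies of length near $\ZZ+\frac12$. These conditions conflict over a long range of frequencies, because an integer and the square of a half-integer differ by at least $\frac14$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
\emph{The parameter set.} For a small $c_1=c_1(d)$, let
\[
\mathcal G=\{(c,r)\in N^{-1}\ZZ^{d+1}:|(c,r-1)|\le c_1\beta\}.
\]
To each point of $\mathcal G$ attach the parameter $z$ with $\ell_z(o)<0$ given by \eqref{eq:stereo}. Its bias is $O(c_1\beta)$, so $z\in Z_\beta$. By \eqref{eq:bilip}, these parameters have mutual $D$-distances $\gtrsim N^{-1}$.

Next take a maximal $N^{-1}$-separated subset of $Z_\beta$. Add its points one at a time, moving each weight by at most $N^{-1}$ so that the new point has $D$-distance at least $c_2/N$ from all earlier ones. This is possible for small $c_2=c_2(d)$. Indeed, only $O(1)$ earlier points and antipodes lie within distance $2/N$, and each excludes a set of weights of measure $O((c_2/N)^d)$. The resulting set has $h\simeq\uh\simeq N^{-1}$ and $n\gtrsim N^d$.

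\emph{The test vector.} Put $k'=k-s$ and $H=\beta N$, so that $\uh^2/(\beta+\uh)\simeq(N(1+H))^{-1}$. We may assume $\eps<1$. If $H\le N^{\eps/(2k'+1)}$, then \eqref{eq:example} follows from Lemma~\ref{lem:easy}. Assume from now on that $H>N^{\eps/(2k'+1)}$.

Let $\chi$ be smooth, supported in the unit ball, and equal to $1$ near $0$. Put
\[
a_{(c,r)}=(-1)^{Nr}\chi\big((c,r-1)/(c_1\beta)\big)\quad\text{on }\mathcal G,
\]
and $a=0$ at the added points. Then $|a|^2\gtrsim H^{d+1}$. By \eqref{eq:Ks} and \eqref{eq:stereo}, $a^\top K_sa$ is bounded by $O(1)$ terms $\|F\|^2_{\mathcal L^2(\RR^d)}$ with
\[
F(\zeta)=\sum_{(c,r)\in N^{-1}\ZZ^{d+1}}e^{i\pi Nr}\chi_1(c,r)\,\sigma_{k'}(r^2-|\zeta-c|^2).
\]
Here $\chi_1$ is supported in $|(c,r-1)|\le c_1\beta$, and its derivatives of order $j$ are $O(\beta^{-j})$.

With $\nu=k'+\frac d2$, the Fourier transform of $\sigma_{k'}(r^2-|\zeta|^2)$ is $Cr^\nu|\xi|^{-\nu}J_\nu(r|\xi|)$. By the asymptotic expansion of Bessel functions \cite[Chapter VIII]{St}, it has the form $\sum_\pm e^{\pm ir|\xi|}b_\pm(r,\xi)$, where $b_\pm$ and all its $r$-derivatives are $O((1+|\xi|)^{-\nu-1/2})$ for $r\simeq1$. Poisson summation in $(c,r)$ therefore gives, for any fixed $J$,
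\[
|\widehat F(2\pi Ny)|\lesssim\frac{H^{d+1}(1+N|y|)^{-\nu-1/2}}{\big(1+H\dist(y,\ZZ^d)+H\dist(|y|,\ZZ+\frac12)\big)^{J}}.
\]
For $m\in\ZZ^d$ let $\Delta_m=\dist(|m|,\ZZ+\frac12)$. On the unit cube centered at $m$, the square of the denominator is at least $(1+H|y-m|)^J(1+H\Delta_m)^J$. Integrating cube by cube,
\begin{equation}\label{eq:F}
\|F\|^2\lesssim N^dH^{d+2}\Big[H^{-J}+\sum_{m\ne0}(N|m|)^{-(d+2k'+1)}(1+H\Delta_m)^{-J}\Big].
\end{equation}

\emph{The arithmetic gap.} Let $T\le|m|<2T$ with $T\ge1$ dyadic. Put $j=\lfloor|m|\rfloor$ and $l=|m|^2-j^2-j\in\ZZ$. Then
\[
\Delta_m=\frac{|l-\frac14|}{|m|+j+\frac12}\gtrsim\frac{1+|l|}T .
\]
Each pair $(j,l)$ comes from $O(T^{d-2+\eps})$ vectors $m$: fix $d-2$ coordinates and use the divisor bound for sums of two squares. There are $O(T)$ values of $j$, so
\[
\sum_{T\le|m|<2T}(1+H\Delta_m)^{-J}\lesssim T^{d-1+\eps}\min\{T/H,(T/H)^J\}.
\]
For large $J$, the sum in \eqref{eq:F} is therefore $O(N^{-(d+2k'+1)}H^{-(2k'+2)+\eps})$. The term $H^{-J}$ obeys the same bound, since $H>N^{\eps/(2k'+1)}$. Hence $\|F\|^2\lesssim H^{d+1+\eps}(NH)^{-(2k'+1)}$. Dividing by $|a|^2$ proves \eqref{eq:example}.
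\end{proof}

\subsection{Estimating incidences between points and planks}

For $v=(v_1,v_2,v_3)\in\RR\times\RR^{d-1}\times\RR$ and $\omega\in I$, define
\begin{gather*}
Q_v(\omega)=v_1+v_2\cdot\omega+\tfrac12v_3|\omega|^2,\qquad \|v\|_\tau=\max_\tau|Q_v|,\\
P_\rho(\omega)=\{v:\ |Q_v(\omega)|\le\rho^2,\ |\nabla Q_v(\omega)|\le\rho,\ |v_3|\le1\}.
\end{gather*}
The map $v\mapsto(Q_v(\omega),\nabla Q_v(\omega),v_3)$ has determinant one, so the \emph{plank} $P_\rho(\omega)$ has volume $\simeq\rho^{d+1}$.

The first lemma is a weighted form of refined decoupling. We include the standard iteration that proves it; compare \cite{GIOW} and \cite[Theorem 3.1]{MO}.

\begin{lemma}\label{lem:dec}
For $\tau\in\mathcal T_t$, let $f_\tau\in\mathcal L^p$ have Fourier support in $\Xi(\tau)$, and let $g_\tau>0$ satisfy $g_\tau(v+v')\lesssim(1+\|v'\|_\tau)^{2d+2}g_\tau(v)$. Then
\[
\int\Big|\sum_\tau f_\tau\Big|^p\Big(\sum_\tau g_\tau\Big)^{1-p/2}\lesssim t^{-\eps}\sum_\tau\int|f_\tau|^pg_\tau^{1-p/2}.
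\]
The sums may also run over any subfamily of $\mathcal T_t$.
\end{lemma}

\begin{proof}
Let $\Lambda$ be a large dyadic constant. Replace $g_\tau(v)$ by $\sup_{v'}g_\tau(v+v')(1+\Lambda^{-2}\|v'\|_\tau)^{-2d-2}$. This changes it by a factor $O_\Lambda(1)$ and gives
\begin{equation}\label{eq:slow}
g_\tau(v+v')\le(1+\Lambda^{-2}\|v'\|_\tau)^{2d+2}g_\tau(v).
\end{equation}
For a larger cube, define $f_\tau$ and $g_\tau$ by summing over its subcubes, omitting cubes with an empty sum. The support condition and \eqref{eq:slow} persist. We claim that, when $\tau_1$ is divided into cubes $\tau$ smaller by a dyadic factor of at most $\Lambda$,
\begin{equation}\label{eq:step}
\int|f_{\tau_1}|^pg_{\tau_1}^{1-p/2}\le C_\eps\Lambda^\eps\sum_\tau\int|f_\tau|^pg_\tau^{1-p/2},
\end{equation}
with $C_\eps$ independent of $\Lambda$.

If $\tau_1=\omega_1+t_1I$, the substitution $Q_v(\omega)\mapsto Q_v(\omega_1+t_1\omega)$ is a linear change of $v$. It carries the norms and sectors of subcubes of $\tau_1$ to those of the corresponding subcubes of $I$. So we may take $\tau_1=I$.

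Let $\Phi\ne0$ be a Schwartz function with Fourier support in the ball of radius $\frac14$, and put $\Phi_y(v)=\Phi((v-y)/\Lambda^2)$. Theorem~\ref{thm:BD} and H\"older's inequality give
\[
\|f_I\Phi_y\|_p^p\lesssim\Lambda^\eps\Big(\sum_\tau\|f_\tau\Phi_y\|_p^2\Big)^{p/2}\le\Lambda^\eps g_I(y)^{p/2-1}\sum_\tau g_\tau(y)^{1-p/2}\|f_\tau\Phi_y\|_p^p .
\]
Divide by $g_I(y)^{p/2-1}$ and integrate in $y$. By \eqref{eq:slow}, each weight $g$ here satisfies
$\int g(y)^{1-p/2}|\Phi_y(v)|^pdy\simeq\Lambda^{2d+2}g(v)^{1-p/2}$ uniformly in $\Lambda$. This proves \eqref{eq:step}. Now choose $\Lambda$ with $C_\eps\le\Lambda^\eps$ and iterate. The total factor is at most $(\Lambda/t)^{2\eps}$, and $\eps$ is arbitrary.
\end{proof}

A maximal $\delta$-separated set has about $(\rho/\delta)^{d+1}$ points in an average plank. The next lemma concerns planks that contain many more.

\begin{lemma}\label{lem:rich}
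There is $C_1=C_1(d)$ with the following property. Let $0<\delta\le\rho\le1$ with $\rho$ dyadic, let $0<\alpha\le1$, and let $\mu\ge C_1\alpha^{-1}(\rho/\delta)^{d+1}$. Suppose that $Y_0,Y_1\subset\RR^{d+1}$ are finite, that each is $\delta$-separated, and that
\[
\big|\{\omega\in I:\#(Y_1\cap(v+P_\rho(\omega)))\ge\mu\}\big|\ge\alpha\qquad\text{for all }v\in Y_0 .
\]
Then $\#Y_0\lesssim\delta^{-\eps}\alpha^{-q}\mu^{-q'}\#Y_1$.
\end{lemma}

\begin{proof}
\emph{Step 1: averages.} Assume $Y_0\neq\varnothing$, and put
\[
E_\omega=\{v:\#(Y_1\cap(v+2P_\rho(\omega)))\ge\mu\},\qquad \mathfrak m=\rho^{-(d+1)}\int_I|E_\omega|\,d\omega\in(0,\infty).
\]
Fix an even function $w$ on $\RR$ with $w(x)\simeq(1+x^2)^{-1}$, $\int w=1$ and $\operatorname{supp}\widehat w\subset[-1,1]$. It is obtained by convolving $(1+x^2)^{-1}$ with a nonnegative, even, band-limited Schwartz function. Write $w_u=u^{-1}w(\cdot/u)$.

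Let $u_*$ be the largest dyadic number not exceeding $\max\{\delta,\rho^2\}$. For dyadic $u\in[\rho^2,u_*]$, define
\[
W_{\omega,u}(v)=w_u(Q_v(\omega))\,w(v_3)\prod_{i=1}^{d-1}w_\rho(\partial_iQ_v(\omega)),\qquad G_u=\int_I1_{E_\omega}*W_{\omega,u}\,d\omega .
\]
Each $W_{\omega,u}$ is even and has integral one.

\emph{Step 2: the high frequencies.} We claim that, for some $C_2=C_2(d)$ and every $\delta$-separated set $Y$,
\begin{equation}\label{eq:highlow}
\sum_{v\in Y}\big(G_{\rho^2}(v)-C_2G_{u_*}(v)\big)_+^q\lesssim\delta^{-\eps}\mathfrak m .
\end{equation}
Let $\varphi$ be a Schwartz function with $\widehat\varphi=1$ on $[-1,1]$ and $\widehat\varphi=0$ outside $[-2,2]$. With $\varphi_u=u^{-1}\varphi(\cdot/u)$ and $u'$ dyadic,
\[
w_u=w_u*\varphi_{u_*}+\sum_{u\le u'<u_*}w_u*(\varphi_{u'}-\varphi_{2u'}).
\]
Inserting this in $W_{\omega,u}$ gives $G_u=F_{u,*}+\sum_{u'}F_{u,u'}$. Since $|w_u*\varphi_{u'}|\lesssim w_{u'}$ for $u\le u'$, we can fix $C_2$ with $|F_{u,*}|\le\frac12C_2G_{u_*}$.

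Fix $u\le u'<u_*$. Then $u'\le\delta$, and $t=u'/\rho$ satisfies $\delta\le t\le1$ and $t^2\ge u'$. Splitting the $\omega$-integrals over $\tau\in\mathcal T_t$ gives
\[
F_{u,u'}=\sum_\tau f_\tau,\qquad G_{u'}=\sum_\tau g_\tau,\qquad |f_\tau|\lesssim g_\tau\lesssim t^{d-1}.
\]
We discard the cubes on which $g_\tau$ vanishes identically.

A frequency of $f_\tau$, viewed as a linear form in $v$, equals
\[
\lambda Q_v(\omega)+\xi_2\cdot\nabla Q_v(\omega)+\xi_3v_3
=\lambda\Big[Q_v\Big(\omega+\frac{\xi_2}\lambda\Big)+\Big(\frac{\xi_3}\lambda-\frac{|\xi_2|^2}{2\lambda^2}\Big)v_3\Big],
\]
with $\omega\in\tau$, $\frac12\le u'|\lambda|\le2$, $|\xi_2|_\infty\le1/\rho$ and $|\xi_3|\le1$. Hence $f_\tau$ has Fourier support in $\Xi(\tau)/u'$. For $\omega\in\tau$, we also have $|Q_v(\omega)|+t|\nabla Q_v(\omega)|+t^2|v_3|\lesssim\|v\|_\tau$, which gives
\[
g_\tau(v+v')\lesssim(1+\|v'\|_\tau/u')^{2d+2}g_\tau(v).
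\]
So Lemma~\ref{lem:dec} applies after a dilation. Since $(d-1)p/2=d+1$,
\[
\int|F_{u,u'}|^pG_{u'}^{1-p/2}\lesssim\delta^{-\eps}\sum_\tau\int g_\tau^{1+p/2}\lesssim\delta^{-\eps}t^{d+1}\rho^{d+1}\mathfrak m=\delta^{-\eps}(u')^{d+1}\mathfrak m .
\]
The frequencies of $F_{u,u'}$ are $O(1/u')$. Thus $|F_{u,u'}|^p$ is dominated by its convolution with a rapidly decreasing kernel of width $u'$ and integral $O(1)$. The weight $G_{u'}$ varies at most polynomially on this scale, and $Y$ is $u'$-separated. Therefore
\begin{equation}\label{eq:sample}
\sum_{v\in Y}|F_{u,u'}(v)|^pG_{u'}(v)^{1-p/2}\lesssim(u')^{-(d+1)}\int|F_{u,u'}|^pG_{u'}^{1-p/2}\lesssim\delta^{-\eps}\mathfrak m .
\end{equation}

Suppose that $G_{\rho^2}(v)>C_2G_{u_*}(v)$, and choose $u$ maximizing $G:=G_u(v)$. Then $|F_{u,*}(v)|\le G/2$, so $|F_{u,u'}(v)|\gtrsim G/\log(2/\delta)$ for some $u'$. As $G_{u'}(v)\le G$,
\[
G^q=G^pG^{1-p/2}\lesssim\log^p(2/\delta)\,|F_{u,u'}(v)|^pG_{u'}(v)^{1-p/2}.
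\]
Summing \eqref{eq:sample} over $u$ and $u'$, with a smaller $\eps$, proves \eqref{eq:highlow}.

\emph{Step 3: counting.} The function $W_{\omega,u_*}$ varies by a bounded factor on balls of radius $\delta$. Hence $\sum_{y\in Y_1}W_{\omega,u_*}(y-v)\lesssim\delta^{-(d+1)}$ for every $v$. Together with $1_{E_\omega}\le\mu^{-1}\sum_{y\in Y_1}1_{y+2P_\rho(\omega)}$, this gives
\[
G_{u_*}\lesssim\mu^{-1}(\rho/\delta)^{d+1}\le\frac\alpha{C_1},\qquad \sum_{y\in Y_1}G_{u_*}(y)\lesssim(\rho/\delta)^{d+1}\mathfrak m\le\frac{\mu\mathfrak m}{C_1}.
\]
On the other hand, $W_{\omega,\rho^2}\gtrsim\rho^{-(d+1)}$ on $2P_\rho(\omega)$. Also, any translate of $P_\rho(\omega)$ with at least $\mu$ points of $Y_1$ lies in $E_\omega$. Hence
\[
G_{\rho^2}\gtrsim\alpha\ \text{ on }Y_0,\qquad\sum_{y\in Y_1}G_{\rho^2}(y)\gtrsim\mu\mathfrak m .
\]
For large $C_1$, \eqref{eq:highlow} and H\"older's inequality now give
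\[
\alpha^q\,\#Y_0\lesssim\delta^{-\eps}\mathfrak m,\qquad \mu\mathfrak m\lesssim(\#Y_1)^{1/q'}(\delta^{-\eps}\mathfrak m)^{1/q}.
\]
Eliminating $\mathfrak m$ proves the lemma.
\end{proof}

The exponent $q'$ is smaller than $2$. To improve it, we merge rich planks through a common point into wider ones, stopping when the wide planks are barely richer than average. Write $P^*_\rho(\omega)=\{v\in P_\rho(\omega):|v_3|\ge\frac12\}$.

\begin{lemma}\label{lem:thin}
There is $C_3=C_3(d)$ with the following property. Let $0<4\rho_0\le\delta\le1$, $0<\alpha\le1$, and
\[
A:=\mu(\delta/\rho_0)^{d-1}\ge C_3\alpha^{-2}.
\]
Let $Y_0,Y_1$ be finite $\delta$-separated sets. Suppose that for all $v\in Y_0$ the set
\[
\Omega_v=\{\omega\in I:\#(Y_1\cap(v+P^*_{\rho_0}(\omega)))\ge\mu\}
\]
has measure at least $\alpha$. Then $\#Y_0\lesssim\delta^{-\eps}\alpha^{-2d-4}A^{-d}\,\#Y_1$.
\end{lemma}

\begin{proof}
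Fix $v\in Y_0$ and a dyadic $\rho\in[\delta,1]$. Partition $I$ into equal cubes of diameter at most $\rho/4$ and comparable to $\rho$. The cubes in which $\Omega_v$ has density at least $2^{-d}\alpha$ have total measure at least $\alpha/2$. If $\omega$ and $\omega'$ lie in the same cube, Taylor's formula gives $P_{\rho_0}(\omega)\subset P_\rho(\omega')$.

A given point belongs to $v+P^*_{\rho_0}(\omega)$ only for $\omega$ in a ball of radius $2\rho_0$, by the gradient condition. Double counting in a cube of high density shows that, for every $\omega'$ in that cube,
\begin{equation}\label{eq:merge}
\#(Y_1\cap(v+P_\rho(\omega')))\ge\mu_\rho:=c\,\alpha\mu(\rho/\rho_0)^{d-1}=c\,\alpha A(\rho/\delta)^{d-1},
\end{equation}
where $c=c(d)>0$.

For $\rho=1$ the left side is $O(\delta^{-(d+1)})$, so $\alpha A\delta^2\lesssim1$. If $c'$ is small and $C_3$ is large, the largest dyadic $\rho\le c'\alpha A^{1/2}\delta$ therefore lies in $[\delta,1]$. For this $\rho$,
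\[
\mu_\rho\ge2C_1\alpha^{-1}(\rho/\delta)^{d+1},\qquad\mu_\rho\simeq\alpha^dA^{(d+1)/2}.
\]
Apply Lemma~\ref{lem:rich} with $\mu_\rho$ and $\alpha/2$. The claim follows from $q'(d+1)/2=d$ and $q+dq'\le2d+4$.
\end{proof}

\subsection{Estimating the smallest eigenvalue by wave packets}\label{sec:packets}

In this subsection $0<\eta\le1$ is fixed, $\delta$ is small in terms of $d,k,\eta$, and
\[
\gamma=\delta^{1+\eta},\qquad\max\{\beta,\delta\}\le B\le1 .
\]
For $z=(\theta,b)$ and $z'=(\theta',b')$ in $Z_\beta$, we say that $z'$ \emph{touches} $z$ at $x\in S_z$ if
\begin{equation}\label{eq:touch}
\Gamma:=|x\wedge\theta\wedge\theta'|\le\gamma,\qquad|\ell_{z'}(x)|\le\gamma^2/B .
\end{equation}
The number $\Gamma$ is the area spanned by the surface gradients of $\ell_z$ and $\ell_{z'}$ at $x$.

We record an elementary estimate, valid for any $x\in S_z$. Write $\theta=bx+\sqrt{1-b^2}\,\mathbf n$, where $\mathbf n\perp x$ is a unit vector. Replace $z'$ by $-z'$ if necessary so that $\theta'\cdot\mathbf n\ge0$, and put $\Delta=\theta'-\theta$. The component of $\Delta$ orthogonal to $x$ and $\mathbf n$ has length $\simeq\Gamma$. Since $|\theta|=|\theta'|$ and $\theta\cdot\mathbf n\ge\sqrt3/2$, we get $|\Delta\cdot\mathbf n|\lesssim\Gamma+|\Delta\cdot x|$. Finally, $\Delta\cdot x=\ell_{z'}(x)+b'-b$. Thus
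\begin{equation}\label{eq:close}
|\Delta|+D(z,z')\lesssim\Gamma+|\ell_{z'}(x)|+\beta .
\end{equation}

\begin{definition}\label{def:exposed}
Let $a\in\RR^n$ be a unit vector and $t\ge\delta^{d+2}$. An index $i$ is $t$-exposed if $|a_i|\ge t$ and
\begin{equation}\label{eq:exposed}
\sum_{j\ne i:\ z_j\text{ touches }z_i\text{ at }x}|a_j|\le\delta^{\eta/3}t
\end{equation}
for all $x$ in a subset of $S_{z_i}$ of normalized measure at least $\frac12$.
\end{definition}

\begin{lemma}\label{lem:packet}
Let $n\le\delta^{-(d+2)}$, and let $Y$ be a set of $t$-exposed indices for the unit vector $a$. Then
\[
a^\top Ma\gtrsim t^2\,\#Y\,\big(\delta^{2+3\eta}/B\big)^{2k+1}.
\]
\end{lemma}

\begin{proof}
Put
\[
\Lambda=\delta^{-\eta/(4k+4)},\qquad L=\frac\gamma{\Lambda B},\qquad u=BL^2 .
\]
Then $\delta^3\le L\le\delta^\eta$ and $u\ge\delta^{2+3\eta}/B$. Let $J>k$ be a large integer, depending only on $d,k,\eta$. Choose $\Psi,\chi\in C_c^\infty(-1,1)$ with $\int\Psi^{(J)}\sigma_k=1$, $\chi\ge0$, and $\chi=1$ on $[-\frac12,\frac12]$. For $x\in S_z$, define
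\[
\psi_{z,x}(y)=\Psi^{(J)}(\ell_z(y)/u)\,\chi(|y-x|/L).
\]
Its support lies in $T=\{y:|\ell_z(y)|\le u,\ |y-x|\le L\}$, a set of measure $O(uL^{d-1})$.

The push-forward of $\chi(|y-x|/L)\,dy$ by $\ell_z$ has a density that is $\simeq L^{d-1}$ at $0$ and has derivative $O(L^{d-2})$. Since $u/L\to0$,
\begin{equation}\label{eq:diag}
\langle\psi_{z,x},\phi_z\rangle\simeq u^{k+1}L^{d-1}.
\end{equation}
We claim that every $z'\in Z_\beta$ satisfies one of the following:
\begin{enumerate}
\item[(a)] $z'$ touches $z$ at $x$, and $|\langle\psi_{z,x},\phi_{z'}\rangle|\lesssim\Lambda^ku^{k+1}L^{d-1}$;
\item[(b)] $\langle\psi_{z,x},\phi_{z'}\rangle$ and all the products $\langle\psi_{z,x},\psi_{z',x'}\rangle$, $x'\in S_{z'}$, are $O(\Lambda^{-J})$.
\end{enumerate}

\emph{Case 1: $|\ell_{z'}|>u$ on $T$.} Then $\psi_{z',x'}=0$ on $T$, and near each point of $T$ the function $\phi_{z'}$ equals $0$ or $\ell_{z'}^k$. Integrate by parts $J$ times along a smooth vector field $V$ with $V\ell_z=1$. This gains $(u/L)^J\le\Lambda^{-J}$, so (b) holds.

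In the remaining cases, $|\ell_{z'}|\le u$ somewhere on $T$. The arguments involve only $|\ell_{z'}|$ and the level sets of $\ell_{z'}$, so we normalize the sign of $z'$ as in \eqref{eq:close}. The identity
\begin{equation}\label{eq:osc}
\ell_{z'}(y)-\ell_{z'}(x)=\ell_z(y)+\Delta\cdot(y-x)
\end{equation}
gives $|\ell_{z'}(x)|\le2u+|\Delta|L$. As $L$ is small, \eqref{eq:close} yields $|\Delta|\lesssim\Gamma+B$.

\emph{Case 2: $\Gamma\le\gamma$.} For $y\in T$, the components of $y-x$ along $x$ and $\mathbf n$ are $O(L^2)$. Hence $|\Delta\cdot(y-x)|\lesssim BL^2+\gamma L\lesssim\Lambda u$. By \eqref{eq:osc}, $|\ell_{z'}|\lesssim\Lambda u$ on all of $T$. Since $\gamma^2/B=\Lambda^2u$, (a) holds.

\emph{Case 3: $\Gamma>\gamma$.} Now $|\Delta|L\lesssim\Gamma(L+\Lambda^{-1})$, so $|\Delta|L\le\Gamma/2$. Consider the plane spanned by the projections of $x$ and $\theta$ onto $(\theta')^\perp$. Let $\Omega$ be the quarter turn in this plane, extended by zero, and let $V$ be the vector field $y\mapsto\Omega y$. Its flow preserves both the surface measure and $\ell_{z'}$.

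The function $\lambda(y)=V\ell_z(y)=-\Delta\cdot\Omega y$ satisfies $|\lambda(x)|=\Gamma$. Hence $|\lambda|\ge\Gamma/2$ for $|y-x|\le L$. Also $|V^j\lambda|\le|\Delta|\le\Gamma/L$ for $j\ge1$, so $|V^j(1/\lambda)|\lesssim\Gamma^{-1}L^{-j}$ there. Write
\[
\Psi^{(J)}(\ell_z/u)=(u\lambda^{-1}V)^J\,\Psi(\ell_z/u)
\]
and integrate by parts. Functions of $\ell_{z'}$ are constant along the flow, so derivatives fall only on $1/\lambda$ and on the cutoffs. Both inner products in (b) are $O((u/(\Gamma L))^J)=O(\Lambda^{-J})$. This proves the claim.

For $i\in Y$, let $\mathcal N_i$ be a maximal $3L$-separated set of points $x\in S_{z_i}$ satisfying \eqref{eq:exposed}. Then $\#\mathcal N_i\simeq L^{1-d}$. Put
\[
f=\sum_ja_j\phi_{z_j},\qquad g=\sum_{i\in Y}\operatorname{sgn}(a_i)\sum_{x\in\mathcal N_i}\psi_{z_i,x}.
\]
The number of terms in $\langle f,g\rangle$ and $\|g\|^2$, as well as $1/t$ and $1/u$, is bounded by a fixed power of $1/\delta$. So the terms of type (b) are negligible once $J$ is large. Since $\Lambda^k\delta^{\eta/3}\to0$, \eqref{eq:exposed} and \eqref{eq:diag} give
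\[
\langle f,g\rangle\gtrsim t\,\#Y\,u^{k+1}.
\]
Packets with the same index $i$ have disjoint supports. For distinct $i,j\in Y$, \eqref{eq:exposed} prevents $z_j$ from touching $z_i$ at a point of $\mathcal N_i$, so (b) applies. Hence $\|g\|^2\lesssim\#Y\,u$. The Cauchy--Schwarz inequality gives $\|f\|^2\gtrsim t^2\,\#Y\,u^{2k+1}$.
\end{proof}

It remains to find many exposed indices.

\begin{lemma}\label{lem:many}
Let $\uh\ge\delta$ and $B=\beta+\delta$. For every unit vector $a$, there are $t\ge\delta^{d+2}$ and a set $Y$ of $t$-exposed indices with $t^2\,\#Y\gtrsim1/\log(1/\delta)$.
\end{lemma}

\begin{proof}
\emph{Step 1: levels.} We have $n\lesssim\delta^{-(d+1)}$. For dyadic $t'\in[\delta^{2d+5},1]$, let $X_{t'}=\{j:t'\le|a_j|<2t'\}$. Choose the level $t$ that maximizes $t^2\#X_t$. Then $t^2\#X_t\gtrsim1/\log(1/\delta)$, and so $t\ge\delta^{d+2}$. The coefficients outside all levels have total absolute value at most $2\delta t$.

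\emph{Step 2: touching gives a plank.} Each set $\{x:|\ell_z(x)|\le2c_0\}$ has measure $O(c_0)$. So for a small $c_0=c_0(d)$, a fixed $c_0$-net of $\SS^d$ contains, for any two parameters $z,z'$, a pole $o$ with $|\ell_z(o)|,|\ell_{z'}(o)|\ge c_0$.

A \emph{chart} consists of a pole $o$ of this net and one of the two maps
\[
e(\omega)=\pm\frac{(2\omega,1-|\omega|^2)}{1+|\omega|^2}\in\SS^{d-1},\qquad\omega\in I .
\]
It applies to the parameters with $|\ell_z(o)|\ge c_0$. For such a parameter, with $(c,r)$ as in \eqref{eq:stereo} and a sign $\varsigma$, define $x_z(\omega)\in S_z$ and $v^\varsigma(z)\in\RR^{d+1}$ by
\[
x_z(\omega)=\Pi(c+re(\omega)),\qquad Q_{v^\varsigma(z)}(\omega)=(1+|\omega|^2)\big(c\cdot e(\omega)+\varsigma r\big).
\]
The maps $x_z$ are injective and uniformly Lipschitz, and the two maps belonging to one pole cover $S_z$. The vector $v^\varsigma(z)$ is an invertible linear function of $(c,\varsigma r)$.

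Suppose that $D:=D(z,z')\ge\delta$ and that $z'$ touches $z$ at $x$. Choose a chart that applies to both parameters and in which $x=x_z(\omega)$. Write $e=e(\omega)$ and $\zeta=c+re$. By \eqref{eq:stereo}, \eqref{eq:touch} and the conformality of $\Pi$,
\[
|\zeta-c'|^2=(r')^2+O(\gamma^2/B),\qquad |e\wedge(c'-c)|=|e\wedge(\zeta-c')|\lesssim\gamma .
\]
Hence $(\zeta-c')\cdot e=\varsigma r'+O(\gamma^2/B)$ for some sign $\varsigma$, that is,
\begin{equation}\label{eq:tangent}
(c'-c)\cdot e+\varsigma r'-r=O(\gamma^2/B).
\end{equation}
Therefore $v=v^\varsigma(z')-v^+(z)$ satisfies $|Q_v(\omega)|\lesssim\gamma^2/B$ and $|\nabla Q_v(\omega)|\lesssim\gamma$.

We also have $|v|\simeq D$. For $\varsigma=+$ this is \eqref{eq:bilip}. For $\varsigma=-$, \eqref{eq:tangent} gives $|c'-c|\gtrsim1$, so both sides are $\simeq1$. Since $\gamma/D\le\delta^\eta$ is small, it follows that $|v_3|\simeq D$. Moreover $D\lesssim B$ by \eqref{eq:close}. Let $\varrho$ be dyadic with $\varrho/2<|v_3|\le\varrho$. Then $\delta\lesssim\varrho\lesssim B$ and, for a constant $C=C(d)$,
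\begin{equation}\label{eq:plank}
\frac{v^\varsigma(z')-v^+(z)}\varrho\in P^*_{\rho_0}(\omega),\qquad\rho_0=\frac{C\gamma}\varrho .
\end{equation}

\emph{Step 3: discarding crowded indices.} A \emph{class} is a choice of chart, sign $\varsigma$, scale $\varrho$ and level $t'$. There are $O(\log^2(1/\delta))$ classes. Fix one, consider only parameters to which its chart applies, and put
\[
\mu=\max\{1,\delta^{\eta/2}t/t'\},\qquad\alpha=\log^{-3}(1/\delta).
\]
Call $\omega$ \emph{crowded} for $i\in X_t$ if \eqref{eq:plank} holds with $z=z_i$ and $z'=z_j$ for at least $\mu$ indices $j\in X_{t'}$. Discard $i$ if its crowded set has measure at least $\alpha$.

By \eqref{eq:bilip}, each of the sets $\{v^+(z_i)/\varrho\}$ and $\{v^\varsigma(z_j)/\varrho\}$ is $\delta'$-separated for some $\delta'\simeq\delta/\varrho$ with $\delta'\le1$. Apply Lemma~\ref{lem:thin} with separation $\delta'$, so that $A\simeq\mu\delta^{-\eta(d-1)}$. Since $d\ge2$, we have $A^{-d}\lesssim\mu^{-2}\delta^{2\eta}$. The number of discarded indices is thus
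\[
\lesssim\delta^{-\eta/2}\mu^{-2}\delta^{2\eta}\,\#X_{t'}\le\delta^{\eta/2}(t'/t)^2\,\#X_{t'}\le\delta^{\eta/2}\,\#X_t,
\]
by the choice of $t$. The set $Y\subset X_t$ of indices that survive in all classes has $\#Y\ge\frac12\#X_t$.

Let $i\in Y$. The points $x_{z_i}(\omega)$ with $\omega$ crowded in some class have measure $O(\alpha\log^2(1/\delta))$, which is at most $\frac12$. At any other $x\in S_{z_i}$, Step 2 assigns each touching index $j\neq i$ that lies in a level to a class. Each class receives fewer than $\mu$ indices. It contributes nothing to the sum in \eqref{eq:exposed} if $\mu=1$, and at most $2t'\mu=2\delta^{\eta/2}t$ otherwise. The whole sum is $O(\delta^{\eta/2}\log^2(1/\delta)\,t)$, which is at most $\delta^{\eta/3}t$. So $i$ is $t$-exposed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
By \eqref{eq:Ks}, we may take $s=0$. Let $\eta=\min\{1,\eps/(6k+4)\}$ and $\delta=\min\{\uh,\delta_0\}$, where $\delta_0=\delta_0(d,k,\eta)$ is small. Then $\delta\simeq\uh$. Lemmas~\ref{lem:packet} and~\ref{lem:many} give, for every unit vector $a$,
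\[
a^\top Ma\gtrsim\frac1{\log(1/\delta)}\Big(\frac{\delta^{2+3\eta}}{\beta+\delta}\Big)^{2k+1}\gtrsim\uh^\eps\Big(\frac{\uh^2}{\beta+\uh}\Big)^{2k+1}.\qedhere
\]
\end{proof}

\subsection{Restoring the optimal order by perturbation}

We select one parameter near each $z_j$ by applying Theorem~\ref{thm:MSS} twice. This follows the selection method of Bownik and Londner \cite{BL}.

\begin{proof}[Proof of Theorem~\ref{thm:repair}]
By \eqref{eq:Ks} and Lemma~\ref{lem:easy}, it suffices to obtain $\lambda_{\min}(\widetilde M)\gtrsim n^{-(2k+1)/d}$ for each $k\geq0$. The sets $U_j=\{z\in Z_\beta:|z-z_j|\le\uh/4\}$ are disjoint. By quasi-uniformity, each has normalized measure $\gtrsim1/n$.

Let $e_z=\phi_z^R/\|\phi_z^R\|$, and let $\zeta_j$ be uniform in $U_j$. Lemma~\ref{lem:tail} gives
\[
\Big\|\sum_j\EE\,e_{\zeta_j}\otimes e_{\zeta_j}\Big\|_2\lesssim nR^{-d}.
\]
Choose $R\simeq n^{1/d}$ so that this norm is less than $1/900$. Since $z\mapsto e_z$ is continuous, we may replace the laws of the $\zeta_j$ by finitely supported ones and keep this bound.

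Apply Theorem~\ref{thm:MSS} to nine independent copies of each $e_{\zeta_j}$. We obtain nine points in each $U_j$ such that the Gram matrix $G$ of the $9n$ vectors has $\|G\|_2\le(0.1+1)^2=1.21$. Then $1.21\,\mathrm{Id}-G$ is the Gram matrix of vectors of squared length $0.21$, and its norm is at most $1.21$.

For each $j$, choose one of the nine new vectors uniformly and independently. By Theorem~\ref{thm:MSS}, for some choice the corresponding $n\times n$ submatrix $\widetilde G$ of $G$ satisfies
\[
\|1.21\,\mathrm{Id}-\widetilde G\|_2\le\big(\sqrt{1.21/9}+\sqrt{0.21}\big)^2<0.71 .
\]
Thus $\lambda_{\min}(\widetilde G)\ge\frac12$. For the chosen points $\tilde z_j$, Lemma~\ref{lem:tail} gives
$a^\top\widetilde Ma\ge\|\sum_ja_j\phi^R_{\tilde z_j}\|^2\gtrsim R^{-(2k+1)}|a|^2$.
\end{proof}

\section{Random Sampling Matches the Quasi-uniform Guarantee}\label{sec:random}

Independent samples are far less separated than quasi-uniform ones, and this is the basis of the comparison in \cite[Section 5]{LMX}. On $Z_{1/2}$, they nevertheless satisfy the sharp upper bound of Corollary~\ref{cor}.

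\begin{theorem}\label{thm:random}
Let $d\ge2$, $0\le s\le k$ and $\eps>0$, and let $z_1,\dots,z_n$ be independent and uniform in $Z_{1/2}$. With probability tending to one as $n\to\infty$,
\[
\kappa(K_s)\lesssim n^{1+\frac{4(k-s)+2}{d+1}+\eps}.
\]
\end{theorem}

\begin{proof}
We use Section~\ref{sec:packets} with $\delta=n^{-1/(d+1)}$, $B=1$ and a small $\eta$. A union bound shows that $\uh\ge\delta^{2+\eta}$ except with probability $O(\delta^{\eta(d+1)})$. For $j\neq i$, let $\xi_{ij}$ be the normalized measure of the points of $S_{z_i}$ at which $z_j$ touches $z_i$ if $D(z_i,z_j)\ge\delta^{2+\eta}$, and let $\xi_{ij}=0$ otherwise.

For any two parameters,
\[
\max_{S_z}|\ell_{z'}|=|b\,\theta\cdot\theta'-b'|+\sqrt{1-b^2}\,|\theta\wedge\theta'|\gtrsim D(z,z').
\]
An affine function on $\SS^{d-1}$ with maximum modulus $1$ has modulus at most $\lambda$ on a set of measure $O(\lambda^{1/2})$. Hence $\xi_{ij}\le\xi_*:=C\delta^{\eta/2}$.

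To touch $z_i$ at a given point, $\theta_j$ must lie within $O(\gamma)$ of a great circle, and $b_j$ must lie in an interval of length $2\gamma^2$. Conditionally on $z_i$, the variables $\xi_{ij}$ are therefore independent with
\[
\sum_j\EE\,\xi_{ij}\lesssim n\gamma^{d+1}=\delta^{\eta(d+1)}.
\]
From $\EE\,e^{\xi_{ij}/\xi_*}\le1+2\EE\,\xi_{ij}/\xi_*$ we get $\mathbb P(\sum_j\xi_{ij}>\frac12)\lesssim e^{-1/(2\xi_*)}=o(1/n)$. So, with probability tending to one, at least half of every $S_{z_i}$ is touched by no other parameter.

On this event, let $a$ be any unit vector, and choose $t$ as in Step 1 of the proof of Lemma~\ref{lem:many}. That step uses only $n\lesssim\delta^{-(d+1)}$. Every index in $X_t$ is $t$-exposed, so Lemma~\ref{lem:packet} gives
$\lambda_{\min}(M)\gtrsim\delta^{(2+3\eta)(2k+1)}/\log(1/\delta)$. The theorem follows from \eqref{eq:Ks} and Lemma~\ref{lem:easy}.
\end{proof}

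\section{Conclusion and Outlook}\label{sec:concl}

For ReLU$^k$ networks on $\SS^d$, $d\ge2$, with biases of size at most $\beta\le\frac12$, the worst-case smallest eigenvalue is governed by the length $\uh^2/(\beta+\uh)$, up to factors $\uh^{\pm\eps}$. For $\beta=\frac12$, quasi-uniformity confines the condition number to the range \eqref{eq:range}, and both exponents are sharp. An extension of \cite{LMX} to curved input manifolds with the same exponents therefore needs more information about the parameters than $h$ and $\uh$.

We have not removed the factors $\uh^{\pm\eps}$, which come from decoupling, the wave packet argument and the divisor bound. We have not determined how many eigenvalues can be as small as in \eqref{eq:example}. Theorem~\ref{thm:random} is only an upper bound, and the exact order for random parameters is left open. Finally, the example uses a rational quadratic form, and it would be interesting to know whether a generic convex hypersurface has a smaller worst-case exponent than the sphere.

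\end{document}
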